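# The continua on which the minimax theorem of Borenshtein and Shul'man holds with several parameters

Claude

*Autonomous unpublished manuscript*

Let $X$ be a topological space, $\Lambda$ a non-empty convex set in a real vector space, and $f:X\times\Lambda\to\mathbf R$. We are concerned with the equality

$$\sup_{\lambda\in\Lambda}\inf_{x\in X}f(x,\lambda)=\inf_{x\in X}\sup_{\lambda\in\Lambda}f(x,\lambda).\tag{1}$$

Call $f$ *admissible* if:

$(a_1)$ each function $f(x,\cdot)$ is quasi-concave, and continuous on every segment of $\Lambda$;

$(a_2)$ each function $f(\cdot,\lambda)$ is lower semicontinuous, and all its local minima are global.

Here is the compact case of a theorem of B. Ricceri.

**THEOREM A** ([11], Theorem 1). - *If $X$ is a compact metric space and $\Lambda$ is a real interval, every admissible function satisfies (1).*

For $f$ concave in $\lambda$, this is due to O. Yu. Borenshtein and V. S. Shul'man [4] in the jointly continuous case, and to J. Saint Raymond [14] without joint continuity. Arbitrary convex sets were reached later, under a different hypothesis on the minima.

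**THEOREM B** ([12], Theorem 1.1). - *Let $\Lambda$ be a convex set in a topological vector space. Suppose that each $f(x,\cdot)$ is continuous and quasi-concave, and that each $f(\cdot,\lambda)$ is lower semicontinuous, with compact sublevel sets and exactly one global minimum. Then (1) holds.*

Theorem A has no such extension. If $X$ is the unit circle, $\Lambda$ the unit disc and $f(x,\lambda)=\langle x,\lambda\rangle$, then $f$ is admissible and the two sides of (1) are $0$ and $1$ (compare [13], Remark 1). Yet the obstacle here seems to lie in the circle as much as in the disc. So we ask: *for which spaces $X$ can the interval in Theorem A be replaced by any convex set?* We answer this for all continua, that is, non-empty compact connected metric spaces.

Let ${\rm md}(X)$, the *minimax dimension* of $X$, be the supremum of the integers $n$ such that (1) holds for every convex $\Lambda\subseteq\mathbf R^n$ and every admissible $f$. Theorem A says that ${\rm md}(X)\ge1$.

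A continuum has the *Helly property* if any finitely many pairwise intersecting subcontinua have a common point. For $\epsilon>0$, an *$\epsilon$-web* is a non-empty family of subcontinua in which every member meets two members $L,L'$ with ${\rm dist}(L,L')\ge\epsilon$. Here ${\rm dist}(L,L')$ is the least distance between a point of $L$ and a point of $L'$. A *web* is an $\epsilon$-web for some $\epsilon>0$. The quarter arcs of a circle form a web.

**THEOREM 1.** - *For a continuum $X$, the following are equivalent:*

*(i) equality (1) holds for every convex set $\Lambda$ and every admissible $f$;*

*(ii) equality (1) holds whenever $\Lambda$ is a simplex and $f$ is admissible and concave in $\lambda$;*

*(iii) $X$ has the Helly property and contains no web;*

*(iv) $X$ has the Helly property and ${\rm md}(X)\ge2$.*

In particular, these conditions are equivalent to ${\rm md}(X)=\infty$.

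Recall that a continuum is *decomposable* if it is the union of two proper subcontinua. It is *hereditarily decomposable* (resp. *hereditarily indecomposable*) if all (resp. none) of its non-degenerate subcontinua are decomposable. It is *hereditarily unicoherent* if the intersection of any two subcontinua is connected. It is *tree-like* if, for each $\epsilon>0$, it maps continuously onto a finite tree with fibres of diameter less than $\epsilon$. A *dendrite* is a locally connected continuum containing no simple closed curve. Dendrites are tree-like, and tree-like continua are hereditarily unicoherent.

**THEOREM 2.** - *Let $X$ be a continuum.*

*(a) If $X$ is hereditarily unicoherent, then ${\rm md}(X)$ is $1$ or $\infty$.*

*(b) If $X$ is tree-like or hereditarily indecomposable, then ${\rm md}(X)=\infty$.*

*(c) If $X$ is arcwise connected or hereditarily decomposable, and is not tree-like, then ${\rm md}(X)=1$.*

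*(d) If $X$ is locally connected and is not a dendrite, then (1) fails, with $\Lambda$ a disc, for a jointly continuous admissible function which is concave in $\lambda$.*

Thus, among locally connected continua, the original theorem of [4] extends to two parameters exactly on dendrites, and on these it extends to any number of parameters. On the other hand, (b) covers continua of every topological dimension [3]. The alternative between one and infinitely many parameters is, however, not universal.

**THEOREM 3.** - *For each integer $n\ge1$, there is a one-dimensional continuum $X$ with ${\rm md}(X)=n$.*

The closest results we know belong to fixed point theory. R. L. Plunkett [10] and L. E. Ward [15] showed that a locally connected, respectively arcwise connected, continuum has the fixed point property for continuous multifunctions exactly when it is hereditarily unicoherent. Also, the absence of webs is a metric analogue of Dirac's theorem on simplicial vertices of chordal graphs [7]; see [5] for the related combinatorics of subtrees. These results are not used below.

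We denote by $C(X)$ the compact space of subcontinua of $X$, with the Hausdorff metric $d_H$. The following facts are classical [9].

$(F_1)$ There is a continuous $w:C(X)\to[0,1]$, a Whitney map, with $w(K)<w(L)$ whenever $K\subsetneq L$.

$(F_2)$ If a component of a compact metric space misses a closed set, then so does some clopen set containing that component.

$(F_3)$ If $G$ is a closed proper subset of a continuum $K$, every component of $G$ meets the boundary of $G$ in $K$.

$(F_4)$ In a non-degenerate continuum, the *composant* of a point (the union of the proper subcontinua containing it) is dense. If the continuum is indecomposable, it has uncountably many composants, they are pairwise disjoint, and its proper subcontinua are nowhere dense.

The three theorems will follow from some auxiliary results. In these, $X$ is a continuum. A family of non-empty closed subsets of $X$ is called *linked* if every component of every member meets all the members.

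The first proposition produces a local minimum at the parameter where a piece of a sublevel set disappears. This idea comes from Proposition 1 and Theorem 2 of [11].

**PROPOSITION 1.** - *Let $f$ be admissible, let $r$ lie strictly between the two sides of (1), and put $F(\lambda)=\{x\in X:f(x,\lambda)\le r\}$. Then the family $\{F(\lambda)\}_{\lambda\in\Lambda}$ is linked, has empty intersection, and satisfies*

$$F(\nu)\subseteq F(\lambda)\cup F(\mu)\quad\text{for all }\nu\in[\lambda,\mu].\tag{2}$$

PROOF. The sets $F(\lambda)$ are closed. By the choice of $r$, they are non-empty and have no common point. Inclusion (2) is quasi-concavity.

Suppose that a component of $F(\lambda)$ misses $F(\mu)$. By $(F_2)$, some non-empty set $W$, clopen in $F(\lambda)$, misses $F(\mu)$. For $t\in[0,1]$, put $\nu_t=(1-t)\lambda+t\mu$ and $W_t=W\cap F(\nu_t)$. By (2), the compact sets $W_t$ decrease as $t$ increases. Hence some point $x_0$ belongs to all the non-empty ones. Put $\tau=\sup\{t:W_t\ne\emptyset\}$. By continuity, $x_0\in W_\tau$, and so $\tau<1$.

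The open set
$$U=X\setminus\big(F(\mu)\cup(F(\lambda)\setminus W)\big)$$
contains $x_0$, and $U\cap F(\nu_t)=W_t$ by (2). Thus $f(x,\nu_t)>r$ for $x\in U$ and $t>\tau$. Letting $t\downarrow\tau$, we get $f(\cdot,\nu_\tau)\ge r$ on $U$. So $x_0$ is a local minimum of $f(\cdot,\nu_\tau)$ with value $r$. Since $\inf_Xf(\cdot,\nu_\tau)<r$, this contradicts $(a_2)$. △

The second proposition goes the other way: it turns a finite pattern of sets into a function.

**PROPOSITION 2.** - *Let $\Lambda\subset\mathbf R^n$ be compact and convex. Let $E_1,\dots,E_m$ be non-empty closed subsets of $X$, and $\Gamma_1,\dots,\Gamma_m$ non-empty closed convex subsets of $\Lambda$, such that:*

*$(b_1)$ for each $x\in\bigcup_iE_i$, the sets $\Gamma_i$ with $x\in E_i$ have a common point;*

*$(b_2)$ for each component $K$ of each $E_i$, the sets $\Gamma_k$ with $E_k\cap K\ne\emptyset$ have no common point.*

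*Then (1) fails for some admissible function $f$, Lipschitz in $\lambda$. If $\{E_i\}$ is linked, $f$ can be taken concave in $\lambda$.*

PROOF. Add the pair $E_0=X$, $\Gamma_0=\Lambda$. This preserves $(b_1)$, $(b_2)$ and linkedness. Rescale so that ${\rm diam}\,\Lambda\le1$, and put $h_i(\lambda)=-{\rm dist}(\lambda,\Gamma_i)$. These functions are concave and $1$-Lipschitz, with values in $[-1,0]$. By compactness, there is $\eta\in\,]0,1[$ such that

$$\min_{k\in J}h_k\le-\eta\ \text{ on }\Lambda\quad\text{whenever}\quad\bigcap_{k\in J}\Gamma_k=\emptyset.\tag{3}$$

Put $t(L)=\eta(2-w(L))/4$. Then $0<t(L)\le\eta/2$, and $t$ is strictly decreasing with respect to inclusion. Let $\mathcal T$ be the compact set of triples $(i,j,L)$ with $L\in C(X)$, $L\subseteq E_i$ and $L\cap E_j\ne\emptyset$. Define

$$g(x,\lambda)=\min\big\{(1-t(L))h_i(\lambda)+t(L)h_j(\lambda):(i,j,L)\in\mathcal T,\ x\in L\big\}.$$

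This function is concave and $1$-Lipschitz in $\lambda$. It is lower semicontinuous in $x$ because $\mathcal T$ is compact. The triple $(i,i,\{x\})$ shows that

$$g(x,\lambda)\le h_i(\lambda)\quad\text{for }x\in E_i.\tag{4}$$

By (3) and (4), $\inf_Xg(\cdot,\lambda)\le-\eta$ for all $\lambda$. Given $x$, the point $\lambda$ supplied by $(b_1)$ satisfies $g(x,\lambda)\ge-\eta/2$. Hence

$$\sup_\Lambda\inf_Xg\le-\eta<-\eta/2\le\inf_X\sup_\Lambda g.\tag{5}$$

Now fix $\lambda$, and let $x$ be a local minimum of $g(\cdot,\lambda)$. Let $(i,j,L)$ attain the minimum defining $g(x,\lambda)$.

Suppose that $h_j(\lambda)<h_i(\lambda)$. Then $g(x,\lambda)>h_j(\lambda)$, so $x\notin E_j$ by (4). Pick $y\in L\cap E_j$. By $(F_4)$, there are points $x'$ arbitrarily near $x$ which lie in a proper subcontinuum $L'$ of $L$ containing $y$. Since $(i,j,L')\in\mathcal T$ and $t(L')>t(L)$, we get $g(x',\lambda)<g(x,\lambda)$, which is impossible.

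So $h_j(\lambda)\ge h_i(\lambda)$, and (4) gives $g(x,\lambda)=h_i(\lambda)$. Let $K$ be the component of $E_i$ containing $x$, and put $J=\{k:E_k\cap K\ne\emptyset\}$. For $k\in J$, the triple $(i,k,K)$ shows that $h_k(\lambda)\ge h_i(\lambda)$. Therefore, by $(b_2)$ and (3),

$$g(x,\lambda)=\min_{k\in J}h_k(\lambda)\le-\eta.\tag{6}$$

If $\{E_i\}$ is linked, $J$ contains all the indices. Then (6) shows that $x$ is a global minimum, and we take $f=g$.

In general, take $f=\max\{g,-\eta\}$. It satisfies $(a_1)$ and (5), and is lower semicontinuous in $x$. A local minimum of $f(\cdot,\lambda)$ with value greater than $-\eta$ would be a local minimum of $g(\cdot,\lambda)$, against (6). So $(a_2)$ holds too. △

**PROPOSITION 3.** - *If a linked family $\{E_1,\dots,E_m\}$ has empty intersection, then (1) fails for an admissible function, concave in $\lambda$, with $\Lambda$ a simplex of dimension $m-1$. This applies, in particular, to $m$ pairwise intersecting subcontinua without a common point.*

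PROOF. Let $\Gamma_i$ be the facet opposite the $i$-th vertex. If $x\notin E_j$, the $j$-th vertex witnesses $(b_1)$. Condition $(b_2)$ holds because the facets have no common point. Apply Proposition 2. △

The main difficulty is to show that any web, however complicated, gives a counterexample with only two parameters.

**THEOREM 4.** - *If $X$ contains a web, then ${\rm md}(X)=1$.*

PROOF. By Theorem A, it suffices to find a counterexample with $\Lambda\subset\mathbf R^2$. By Proposition 3, we may assume that any three pairwise intersecting subcontinua have a common point. Then:

$(*)$ *if $A,B$ are disjoint subcontinua, and each of the subcontinua $L,L'$ meets both $A$ and $B$, then $L\cap L'\ne\emptyset$.*

Indeed, $A$, $L$ and $B\cup L'$ intersect pairwise, and a common point lies in $L\cap L'$.

*Step 1: a minimal system.* Suppose that $X$ contains an $\epsilon$-web. Let $\Sigma$ be the set of finite words in the letters $0,1$, including the empty word $e$. Let $\Omega_0$ be the set of families $\omega=(\omega_v)_{v\in\Sigma}$ in $C(X)^\Sigma$ such that, for every $v$, the continua $\omega_{v0}$ and $\omega_{v1}$ meet $\omega_v$ and satisfy ${\rm dist}(\omega_{v0},\omega_{v1})\ge\epsilon$. This set is compact, and the web shows that it is non-empty.

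Words act continuously on $\Omega_0$ by $(\omega\cdot v)_u=\omega_{vu}$. By Zorn's lemma, there is a minimal non-empty closed invariant set $\Omega\subseteq\Omega_0$. From now on we work in $\Omega$. Put

$$K(\omega)=\omega_e,\qquad B(\omega,v)=\bigcup\{\omega_u:u\text{ is a prefix of }v\},$$

where $e$ and $v$ count as prefixes. Both sets are continua which depend continuously on $\omega$. If $S\in C(X)$ misses $K(\omega)$, we call

$$R(\omega,S)=\{\omega\cdot v:B(\omega,v)\cap S=\emptyset\}$$

a *branch*. It contains $\omega$. If $\theta\in R(\omega,S)$, and $S'\supseteq S$ is a continuum missing $K(\theta)$, then $R(\theta,S')\subseteq R(\omega,S)$.

*Step 2: every branch is dense in $\Omega$.* We first show that each branch $R=R(\omega,S)$ contains a branch $R'$ with

$$(R'\cdot0)\cup(R'\cdot1)\subseteq R.\tag{7}$$

Suppose not. Starting from $\omega^0=\omega$ and $S_0=S$, we construct points $\omega^k\in R$ and increasing continua $S_k$ with $K(\omega^k)\cap S_k=\emptyset$.

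Since $R(\omega^k,S_k)$ fails (7), it contains a point $\theta^k$ such that $\theta^k\cdot a\notin R$ for some letter $a$. So the continuum $L_k=K(\theta^k\cdot a)$ meets $S$. Put $\omega^{k+1}=\theta^k\cdot(1-a)$.

The continua $K(\theta^k)$ and $S_k$ are disjoint, and $L_k$ meets both. The continuum $K(\omega^{k+1})$ meets $K(\theta^k)$ and misses $L_k$. By $(*)$, it misses $S_k$. In particular, $\omega^{k+1}\in R$. Put

$$S_{k+1}=S_k\cup\bigcup\{L\in C(X):L\cap S\ne\emptyset,\ d_H(L,L_k)\le\epsilon/2\}.$$

This is a continuum. It misses $K(\omega^{k+1})$, because ${\rm dist}(K(\omega^{k+1}),L_k)\ge\epsilon$. So the construction continues.

For $l>k$, the continuum $L_l$ meets $S$. It is not contained in $S_{k+1}$, since it meets $K(\theta^l)$, which misses $S_l$. Hence $d_H(L_l,L_k)>\epsilon/2$. This contradicts the compactness of $C(X)$, and (7) is proved.

Iterating, we obtain branches $R=R_0\supseteq R_1\supseteq\cdots$ with $R_{k+1}\cdot a\subseteq R_k$ for $a=0,1$. The set $\bigcap_k\overline{R_k}$ is non-empty, closed and invariant, so it equals $\Omega$. Thus $R$ is dense.

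*Step 3: a finite pattern.* Pick any $\theta\in\Omega$ and put $\omega^*=\theta\cdot0$. The open set
$$V=\{\omega\in\Omega:K(\omega)\cap K(\omega^*)=\emptyset\}$$
contains $\theta\cdot1$. We choose two words $v_0,v_1$, and write

$$G_a(\omega)=B(\omega\cdot a,v_a),\qquad T_a(\omega)=\omega\cdot av_a\qquad(a=0,1).$$

By Step 2, we can choose $v_0$ so that $T_0(\omega^*)\in V$ and $G_0(\omega^*)$ misses $K(\omega^*\cdot1)$. By Step 2 again, we can choose $v_1$ so that $T_1(\omega^*)\in V$ and $G_1(\omega^*)$ misses $G_0(\omega^*)$.

Let $U$ be a closed neighbourhood of $\omega^*$, and consider the compact sets

$$M=\bigcup_{\omega\in U}K(\omega),\qquad A_a=\bigcup_{\omega\in U}G_a(\omega).$$

Taking $U$ small, we have $A_0\cap A_1=\emptyset$, and $K(T_a(\omega))\cap M=\emptyset$ for all $\omega\in U$ and $a=0,1$.

Fix $\omega\in U$, and let $S$ be the component of $M$ containing $K(\omega)$. By Step 2, there are words $u_0,u_1$ such that $T_a(\omega)\cdot u_a$ is interior to $U$ and $B(T_a(\omega),u_a)$ misses $S$. By $(F_2)$, some set $N\supseteq S$, clopen in $M$, misses both of these continua. For all $\theta$ in a closed neighbourhood $U'$ of $\omega$ relative to $U$, we still have

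$$K(\theta)\subseteq N,\qquad T_a(\theta)\cdot u_a\in U,\qquad B(T_a(\theta),u_a)\cap N=\emptyset.$$

For such $\theta$, put $D_a(\theta)=G_a(\theta)\cup B(T_a(\theta),u_a)$. This continuum depends continuously on $\theta$ and meets $K(\theta)$. It satisfies $D_a(\theta)\cap N\subseteq A_a$. It also contains $K(T_a(\theta)\cdot u_a)$, which lies in $M\setminus N$.

Cover $U$ by finitely many such neighbourhoods $U_l$, with associated sets $N_l$ and maps $D_{l,a}$. Partition $M$ into non-empty relatively clopen sets $M_1,\dots,M_q$, so that each $N_l$ is a union of some of them. Define the compact sets

$$E_{c,a}=\bigcup_l\bigcup\{D_{l,a}(\theta):\theta\in U_l,\ K(\theta)\subseteq M_c\}\qquad(1\le c\le q,\ a=0,1).$$

For each term of this union, $M_c\subseteq N_l$. Also, each component of $M$ contains some $K(\theta)$ with $\theta\in U$. Consequently:

$(c_1)$ $E_{c,a}\cap M_c\subseteq A_a$;

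$(c_2)$ each component of $M_c$ meets both $E_{c,0}$ and $E_{c,1}$;

$(c_3)$ each component of $E_{c,a}$ meets $M_c$ and some $M_{c'}$ with $c'\ne c$.

In particular, $q\ge2$.

*Step 4: realization in the plane.* Let $\Lambda$ be a regular $2q$-gon with centre $o$. Label its alternate sides $I_c=[z_{c,0},z_{c,1}]$, $1\le c\le q$. They are pairwise disjoint. To $M_c$ assign the segment $I_c$. To $E_{c,a}$ assign the convex hull $\Gamma_{c,a}$ of $o$ and all the vertices except $z_{c,1-a}$.

By $(c_1)$, condition $(b_1)$ is witnessed by $o$ for $x\notin M$, by $z_{c,0}$ for $x\in M_c\cap A_0$, and by $z_{c,1}$ for $x\in M_c\setminus A_0$.

Since $I_c$ is a side of $\Lambda$, we have $I_c\cap\Gamma_{c,a}=\{z_{c,a}\}$. So $I_c\cap\Gamma_{c,0}\cap\Gamma_{c,1}=\emptyset$, and $(c_2)$ gives $(b_2)$ for the components of $M_c$. For the components of $E_{c,a}$, it follows from $(c_3)$ and $I_c\cap I_{c'}=\emptyset$. Proposition 2 now provides the counterexample. △

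*Proof of Theorem 1.* Consider the further assertion

(v) *every finite linked family in $X$ has a common point.*

Clearly (i) implies (ii), and (ii) implies (v) by Proposition 3. If (1) fails for an admissible function, Proposition 1 and compactness give a finite linked family with empty intersection. So (v) implies (i), and these three assertions are equivalent.

Since (v) includes the Helly property, they imply (iv). By Theorem 4, (iv) implies (iii).

Finally, assume (iii), and let $\{F_1,\dots,F_m\}$ be linked. For each $k\ge1$, the family of all components of the sets $F_i$ is not a $(1/k)$-web. So it has a member $K_k$ such that any two members meeting $K_k$ are at distance less than $1/k$. For each $i$, choose a component $L_{k,i}$ of $F_i$ meeting $K_k$. Along a subsequence, $L_{k,i}\to L_i$ in $C(X)$ for every $i$. The continua $L_i\subseteq F_i$ intersect pairwise, and hence have a common point. This proves (v). △

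*Proof of Theorem 2.* (a) By Theorem 1, it is enough to verify the Helly property. Let $L_1,\dots,L_m$ be pairwise intersecting subcontinua. For $i,j<m$, the set $(L_i\cup L_j)\cap L_m$ is connected, so the continua $L_i\cap L_m$ and $L_j\cap L_m$ meet. Induction on $m$ gives a common point.

(b) In a hereditarily indecomposable continuum, of two intersecting subcontinua one contains the other. So in both cases $X$ is hereditarily unicoherent and has the Helly property. It remains to exclude an $\epsilon$-web $\mathcal K$. We may take $\mathcal K$ compact, since its closure in $C(X)$ is again an $\epsilon$-web.

If $X$ is hereditarily indecomposable, choose $K\in\mathcal K$ minimizing $w$. Every member meeting $K$ contains $K$, a contradiction.

If $X$ is tree-like, let $p$ map $X$ onto a finite tree with fibres of diameter less than $\epsilon$. Fix a root and a length metric on the tree. For $K\in\mathcal K$, let $z(K)$ be the point of $p(K)$ nearest to the root, and choose $K$ so that $z(K)$ is farthest from the root. Let $L\in\mathcal K$ meet $K$, and take $y\in p(K)\cap p(L)$. The arc from the root to $y$ passes through $z(L)$ no later than through $z(K)$. Hence $z(K)\in p(L)$. So all members meeting $K$ meet the fibre $p^{-1}(z(K))$, again a contradiction.

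(c) By a theorem of H. Cook [6], a hereditarily unicoherent continuum which is arcwise connected or hereditarily decomposable is tree-like. So there are subcontinua $A,B$ with $A\cap B=P\cup Q$, where $P,Q$ are disjoint non-empty closed sets. By Proposition 3, it suffices to find three pairwise intersecting subcontinua with no common point.

Suppose that $X$ is arcwise connected. An arc from $P$ to $Q$ is not contained in $A\cap B$; say it leaves $A$. Then some subarc meets $A$ exactly in its two endpoints. Take $A$ and the two halves of this subarc.

Suppose that $X$ is hereditarily decomposable. Choose a minimal subcontinuum of $A$ meeting both $P$ and $Q$, and write it as the union of two proper subcontinua $A_1,A_2$. One of these meets $P$ but not $Q$, and the other meets $Q$ but not $P$. Take $A_1$, $A_2$ and $B$.

(d) By the theorem of Bing and Moise [2], [8], $X$ has a compatible metric $\rho$ in which any two points are joined by an isometric copy of a segment. Let $J\subseteq X$ be a simple closed curve, and $\varphi$ a homeomorphism of $J$ onto the unit circle. Choose $\delta>0$ so that $\langle\varphi(y),\varphi(y')\rangle\ge1/2$ whenever $\rho(y,y')\le2\delta$. For $\lambda$ in the unit disc, use the McShane-type formula

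$$f(x,\lambda)=\min_{y\in J}\Big(\langle\lambda,\varphi(y)\rangle+\frac2\delta\,\rho(x,y)\Big).$$

This function is continuous and concave in $\lambda$, and $\inf_Xf(\cdot,\lambda)=-|\lambda|$.

Let $x$ be a local minimum of $f(\cdot,\lambda)$, and let $y$ attain the minimum above. Then $x=y$, since otherwise moving from $x$ towards $y$ lowers $f$. As $f(\cdot,\lambda)\le\langle\lambda,\varphi(\cdot)\rangle$ on $J$, with equality at $x$, the point $\varphi(x)$ is a local minimum of $\langle\lambda,\cdot\rangle$ on the circle. Hence $f(x,\lambda)=-|\lambda|$. So $f$ is admissible, and the left side of (1) is $0$.

Given $x\in X$, let $y_0$ be a nearest point of $J$, and take $\lambda=\varphi(y_0)$. If $\rho(x,y)\le\delta$, then $\rho(y,y_0)\le2\delta$, so the term corresponding to $y$ is at least $1/2$. Otherwise it is at least $1$. Thus the right side of (1) is at least $1/2$. △

*Proof of Theorem 3.* We glue pseudo-arcs, which are one-dimensional hereditarily indecomposable continua. A gluing of this kind, with two pieces, is the "crooked annulus" of [1].

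Take a set $Z=\{p_1,\dots,p_{n+2}\}$ and disjoint pseudo-arcs $P_1,\dots,P_{n+2}$. In each $P_i$, choose $n+1$ points in distinct composants, and identify them with the points $p_j$, $j\ne i$. The quotient $X$ is a one-dimensional continuum. Its subcontinua $P_i$ intersect pairwise and have no common point. By Proposition 3, ${\rm md}(X)\le n$.

Suppose that (1) fails for an admissible function with $\Lambda\subseteq\mathbf R^n$, and let $F(\lambda)$ be as in Proposition 1. The sets $P_i\setminus Z$ are open and pairwise disjoint. So $(F_3)$, applied to a component of $F(\lambda)$, gives:

$(**)$ *a component of $F(\lambda)\cap P_i$ which misses $Z$ is a component of $F(\lambda)$.*

We claim that every component of every $F(\lambda)$ meets $Z$. Otherwise, choose $\lambda_0,\dots,\lambda_k$ so that some component of $F(\lambda_0)$ misses $Z$ and $\bigcap_jF(\lambda_j)=\emptyset$. Among the components of these $k+1$ sets which miss $Z$, take one, $K$, minimal under inclusion. It exists because a chain of such components has at most $k+1$ members. It lies in some $P_i$.

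For each $j$, linkedness gives a component $Q$ of $F(\lambda_j)\cap P_i$ meeting $K$. By $(**)$ and minimality, $Q$ is not a proper subset of $K$. Since $P_i$ is hereditarily indecomposable, $K\subseteq Q$. So $K\subseteq\bigcap_jF(\lambda_j)$, a contradiction. The claim follows.

By the claim and $(**)$, every component of $F(\lambda)\cap P_i$ meets $Z$. Therefore, unless $P_i\subseteq F(\lambda)$, the set $F(\lambda)\cap P_i$ is a finite union of proper subcontinua of $P_i$, each containing exactly one point of $Z$. In that case it is nowhere dense in $P_i$, by $(F_4)$. Together with (2), this shows that the sets

$$\Gamma_i=\{\lambda\in\Lambda:P_i\not\subseteq F(\lambda)\}\qquad(1\le i\le n+2)$$

are convex. For each $j$, there is $\lambda$ with $p_j\notin F(\lambda)$, and this $\lambda$ lies in $\Gamma_i$ for all $i\ne j$. By Helly's theorem in $\mathbf R^n$, some $\lambda^*$ lies in all the $\Gamma_i$.

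For $p_j\in F(\lambda^*)$, let $H_j$ be the union, over $i\ne j$, of the components of $F(\lambda^*)\cap P_i$ containing $p_j$. These finitely many continua are pairwise disjoint and cover $F(\lambda^*)$. So they are its components. Fix one of them, $H_j$.

For any $\mu\in\Lambda$, the set $F(\mu)$ meets $H_j$. So it contains a point $x$ of the composant of $p_j$ in some $P_i$. The component of $F(\mu)\cap P_i$ containing $x$ meets $Z$, and it is either $P_i$ or a subset of that composant. In both cases it contains $p_j$. Thus $p_j$ belongs to every $F(\mu)$, contrary to Proposition 1. Hence ${\rm md}(X)=n$. △

**REMARK 1.** - Neither condition in (iii) can be dropped. For $n\ge2$, the continuum of Theorem 3 contains no web, by Theorem 4. The dyadic solenoid is hereditarily unicoherent, so it has the Helly property, but the orbit arcs of unit length of its standard flow form a web. In particular, both values occur in Theorem 2(a).

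**REMARK 2.** - Let $X$ be a metric space all of whose subcontinua satisfy (iii), for instance $X=\mathbf R$. Then (1) holds for every convex $\Lambda$ and every admissible $f$ such that all the functions $f(\cdot,\lambda)$ have compact sublevel sets. Indeed, the proof of Proposition 1 applies unchanged, and a finite linked family of compact sets remains linked when restricted to a component of its union.

A single compact sublevel set, at a level above the left side of (1), suffices in [11], but it does not suffice here. To see this, remove the point $(1,0)$ from the circle in the opening example. What is left is homeomorphic to $\mathbf R$, the set $\{x:f(x,(1,0))\le1/2\}$ is compact, and (1) still fails.

**REMARK 3.** - Theorems 1 and 4 determine ${\rm md}(X)$ unless $X$ has neither a web nor the Helly property. In that case ${\rm md}(X)$ is finite: Proposition 3 gives ${\rm md}(X)\le m-2$, where $m$ is the least size of a family of pairwise intersecting subcontinua with no common point. The continua of Theorem 3 attain this bound. We do not know whether every such $X$ does.
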